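# Verifying Monitors for Hidden Markov Models without Products or Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor for a hidden Markov model (HMM) should raise an alarm whenever the risk, conditioned on the observations so far, exceeds a threshold. Van der Maas and Junges showed that, for finite-automaton monitors and a bounded horizon, the search for a missed alarm reduces to policy synthesis in a colored Markov decision process (MDP). Their proof chains three model transformations. We give a proof that consists of one construction and one finite sum. It adapts two ideas from automata theory. First, the colors make a policy spell the same word twice, so the monitor and the HMM can run one after the other. Second, a run that deviates from this word tosses a coin whose bias is the threshold, which removes the conditioning. For an HMM with finite state set $S$, a complete monitor with state set $Q$, and horizon $h$, the MDP has $h(|S|+|Q|)+3$ states and is acyclic apart from two sinks. For rational inputs and a unary horizon, the reduction takes polynomial time.

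## 1 Introduction

A runtime monitor watches the sensor readings of a system and warns when the system may be in danger. Since other components rely on these warnings, the monitor itself needs to be verified. Van der Maas and Junges [8] do so for systems modelled as HMMs and monitors given as finite automata. Their main theorem [8, Thm. 1] translates the existence of a missed alarm into a synthesis problem that existing tools solve [1]. This paper gives a simpler proof of that theorem.

*What is a missed alarm?* An HMM is a Markov chain whose states carry an observation and, in our setting, a risk. The monitor sees only the *trace*, the sequence of observations. The risk of a trace is the expected risk of the current state given that trace [6]. A *missed alarm* is a trace whose risk exceeds a threshold $\lambda_u$ but on which the monitor stays silent.

*Illustrative example.* We borrow the car model of [8]. Its states are $d$ (dry road, initial), $i$ (icy road) and $c$ (off the road). State $d$ is observed as *dry*, and the other two as *icy*. State $c$ has risk 1, and the other two have risk 0. The transition probabilities are:

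| from \ to | $d$ | $i$ | $c$ |
|---|---|---|---|
| $d$ | 0 | 9/10 | 1/10 |
| $i$ | 1/2 | 1/4 | 1/4 |
| $c$ | 0 | 0 | 1 |

The trace *dry·icy·icy* has probability $11/20$ and risk $13/22$. For $\lambda_u=1/4$, a monitor that is silent on this trace misses an alarm.

*How does the known proof work?* The proof in [8] first takes the product of the HMM with the complemented monitor, which leads to an intermediate decision problem. It then unrolls the product into another HMM with additional observations. Finally, it lets a policy choose the observations and restarts the model whenever the choice is contradicted. Each step has its own correspondence between paths. The last one partitions the infinite paths of a cyclic MDP.

*Our approach.* As in [8], a policy spells a word $\tau$. We first feed $\tau$ to the monitor, and the policy loses if the monitor raises an alarm. Otherwise we run the HMM once. If it emits $\tau$, the policy wins with probability equal to the risk of the last state, scaled to $[0,1]$. If it emits anything else, the policy wins with probability $\lambda_u$. For a trace $\tau$ of risk $R(\tau)$ on which the monitor is silent, the winning probability is thus

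$$\Pr(\tau)\,R(\tau)+(1-\Pr(\tau))\,\lambda_u .$$

This exceeds $\lambda_u$ exactly when $R(\tau)$ does.

*Contributions.* **(1)** We prove the main theorem of [8] directly, including the recovery of a missed alarm from a policy (Secs. 3.1 and 3.2). The number of states per time step drops from $|S|\cdot|Q|$ to $|S|+|Q|$. **(2)** We derive the variants for shorter traces and for false alarms (Sec. 3.3). **(3)** Independently, we give a short proof of the result of [8] that monitor correctness is coNP-complete for rational inputs and a unary horizon (Sec. 4). All proofs are self-contained, apart from the NP-hardness of CNF-SAT used in (3). Sec. 5 explains the origin of the two ideas [7, 12] and compares with a recent restart-free method for conditional probabilities [4].

## 2 Formal Problem Statement

We use the setting of [8]. The distributions over a set $X$ form the set $\Delta(X)$.

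*DFAs.* A deterministic finite automaton (DFA) $\mathcal A=(Q,Z,\delta,q_0,F)$ has the language $\mathcal L(\mathcal A)=\{w\in Z^*\mid\delta^*(q_0,w)\in F\}$. We take $\delta\colon Q\times Z\to Q$ to be total. A partial DFA is completed by adding one rejecting sink.

### 2.1 Models

**Definition 1 (MDP).** An *MDP* consists of a set of states, an initial state, a nonempty set of enabled actions for each state, and a successor distribution for each state and enabled action. A *policy* $\sigma$ maps each state to an enabled action. We write $\Pr_\sigma(\lozenge T)$ for the probability of reaching a set $T$ of states from the initial state under $\sigma$.

**Definition 2 (HMM).** An *HMM* $\mathcal M=(S,\iota,P,Z,\mathrm{obs},r)$ has finite sets $S$ of states and $Z$ of observations, an initial state $\iota$, transitions $P\colon S\to\Delta(S)$, an observation map $\mathrm{obs}\colon S\to Z$, and risks $r\colon S\to\mathbb R_{\ge0}$.

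Countable state sets are covered in Remark 1. A *path* of length $k\ge1$ is a sequence $\pi=s_1\cdots s_k$ with $s_1=\iota$ and $\Pr(\pi):=\prod_{i<k}P(s_i,s_{i+1})>0$. Its last state is $\pi_\downarrow$. For a word $\tau\in Z^*$, let $\Pi(\tau)$ be the set of paths with $\mathrm{obs}(s_1)\cdots\mathrm{obs}(s_k)=\tau$, and let $\Pr(\tau):=\sum_{\pi\in\Pi(\tau)}\Pr(\pi)$. The word $\tau$ is a *trace* if $\Pi(\tau)\neq\emptyset$. Every trace begins with $\mathrm{obs}(\iota)$.

### 2.2 Missed and False Alarms

**Definition 3 (Risk).** The *risk* of a trace $\tau$ is

$$R(\tau):=\frac1{\Pr(\tau)}\sum_{\pi\in\Pi(\tau)}\Pr(\pi)\,r(\pi_\downarrow).$$

For thresholds $0\le\lambda_s\le\lambda_u$, the trace is *unsafe* if $R(\tau)>\lambda_u$ and *safe* if $R(\tau)<\lambda_s$.

**Definition 4 (Monitor, alarms).** A *monitor* is a DFA $\mathcal A$ over $Z$. A *missed alarm* is an unsafe trace outside $\mathcal L(\mathcal A)$. A *false alarm* is a safe trace in $\mathcal L(\mathcal A)$.

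Fix a horizon $h\ge1$. The sets $\mathsf{mA}^{=h}$ and $\mathsf{mA}^{\le h}$ contain the missed alarms of length exactly $h$ and at most $h$, respectively. The set $\mathsf{fA}^{\le h}$ contains the false alarms of length at most $h$.

> **Problem statement.** Given $\mathcal M$, $\mathcal A$, $\lambda_s$, $\lambda_u$ and $h$, decide whether $\mathcal A$ is *correct*, that is, whether $\mathsf{mA}^{\le h}=\mathsf{fA}^{\le h}=\emptyset$.

## 3 Monitor Verification

We state the main theorem, which concerns missed alarms of length exactly $h$, and then give the construction and its proof. The remaining cases follow at the end of the section.

### 3.1 Missed Alarms as Color-Consistent Policies

**Definition 5 (Colored MDP).** A *colored MDP* is an MDP in which every state has a color. A policy is *color consistent* if it chooses the same action in any two states of the same color. These policies form the set $\Sigma_c$.

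**Theorem 1.** *For every HMM $\mathcal M$, monitor $\mathcal A$, threshold $\lambda_u\ge0$ and horizon $h\ge1$, there are a colored MDP $\mathcal N$, a target set $T$ and a threshold $\lambda\in(0,1]$ such that*

$$\exists\sigma\in\Sigma_c.\ \Pr\nolimits_\sigma(\lozenge T)\ge\lambda\qquad\text{iff}\qquad\mathsf{mA}^{=h}\neq\emptyset .$$

*Moreover:*

- *(a) $\mathcal N$ has $h(|S|+|Q|)+3$ states, and its only cycles are the self-loops of two sinks.*
- *(b) The actions of each $\sigma\in\Sigma_c$ spell a word $\tau_\sigma$. The map $\sigma\mapsto\tau_\sigma$ is a bijection from the color-consistent policies that meet the threshold to $\mathsf{mA}^{=h}$.*
- *(c) If $P$, $r$ and $\lambda_u$ are rational and $h$ is given in unary, then $\mathcal N$ and $\lambda$ are computable in polynomial time.*

The equivalence is [8, Thm. 1]. On its own, it could be met by solving the instance and returning a constant MDP. Its content lies in an efficient construction from which counterexamples can be read off, as items (a)–(c) make explicit.

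*Outline of the proof.* Definition 6 gives $\mathcal N$, and Lemma 1 computes the value of every color-consistent policy. It then only remains to choose $\lambda$.

### 3.2 Reduction in Two Passes

Dividing $r$ and $\lambda_u$ by $1+\lambda_u+\max_s r(s)$ does not change which traces are unsafe. We therefore assume that $r(s)\le1$ for all $s$ and that $\lambda_u<1$. We also take $S$ and $Q$ to be disjoint.

**Example 1.** Consider the car model with $h=3$, $\lambda_u=1/4$, and a monitor that never raises an alarm. In the game from the introduction, the policy can spell four words:

| word | probability | risk | winning probability |
|---|---|---|---|
| *dry·icy·icy* | 11/20 | 13/22 | $\frac{13}{40}+\frac9{20}\cdot\frac14=\frac7{16}$ |
| *dry·icy·dry* | 9/20 | 0 | $\frac{11}{20}\cdot\frac14=\frac{11}{80}$ |
| *dry·dry·dry*, *dry·dry·icy* | 0 | undefined | $\frac14$ |

Only the missed alarm wins with probability above $1/4$. Words that are not traces score exactly $1/4$, so they need no separate treatment.

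**Definition 6 (Two-pass MDP).** The states of $\mathcal N$ are the pairs $\langle i,x\rangle$ with $1\le i\le h$ and $x\in Q\cup S$, together with $\mathsf{coin}$, $\mathsf{win}$ and $\mathsf{lose}$. The pair $\langle i,x\rangle$ has color $i$, and the three other states have color $h$. The initial state is $\langle1,\delta(q_0,\mathrm{obs}(\iota))\rangle$, and $T:=\{\mathsf{win}\}$.

States of color $i<h$ enable every action $z\in Z$. States of color $h$ enable only the action $\mathsf{end}$. The states $\mathsf{win}$ and $\mathsf{lose}$ are sinks. For $q\in Q$, $s\in S$ and $i<h$, the other transitions are:

| state | action | successor |
|---|---|---|
| $\langle i,q\rangle$ | $z$ | $\langle i+1,\delta(q,z)\rangle$ |
| $\langle h,q\rangle$ | $\mathsf{end}$ | $\mathsf{lose}$ if $q\in F$, otherwise $\langle1,\iota\rangle$ |
| $\langle i,s\rangle$ | $z$ | draw $s'$ from $P(s)$; go to $\langle i+1,s'\rangle$ if $\mathrm{obs}(s')=z$, otherwise to $\mathsf{coin}$ |
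| $\langle h,s\rangle$ | $\mathsf{end}$ | $\mathsf{win}$ with probability $r(s)$, otherwise $\mathsf{lose}$ |
| $\mathsf{coin}$ | $\mathsf{end}$ | $\mathsf{win}$ with probability $\lambda_u$, otherwise $\mathsf{lose}$ |

A color-consistent policy $\sigma$ is precisely a choice of one letter $z_{i+1}\in Z$ for each color $i<h$. Put $\tau_\sigma:=\mathrm{obs}(\iota)\,z_2\cdots z_h$. This is a bijection from $\Sigma_c$ to the words of length $h$ that begin with $\mathrm{obs}(\iota)$. All traces of length $h$ are among these words.

**Lemma 1.** *Let $\sigma\in\Sigma_c$ and $\tau=\tau_\sigma$. If $\tau\in\mathcal L(\mathcal A)$, then $\Pr_\sigma(\lozenge T)=0$. Otherwise,*

$$\Pr\nolimits_\sigma(\lozenge T)=\lambda_u+\sum_{\pi\in\Pi(\tau)}\Pr(\pi)\,\bigl(r(\pi_\downarrow)-\lambda_u\bigr).\tag{1}$$

*Proof.* The first pass is deterministic and ends in $\langle h,\delta^*(q_0,\tau)\rangle$. If $\tau\in\mathcal L(\mathcal A)$, the next state is $\mathsf{lose}$. Otherwise the second pass starts in $\langle1,\iota\rangle$, and by color consistency $\sigma$ plays $z_2,\dots,z_h$ again.

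The runs that complete this pass are the sequences $\langle1,s_1\rangle\cdots\langle h,s_h\rangle$ with $\pi=s_1\cdots s_h\in\Pi(\tau)$. Such a run has probability $\Pr(\pi)$. All other runs enter $\mathsf{coin}$. Hence

$$\Pr\nolimits_\sigma(\lozenge T)=\sum_{\pi\in\Pi(\tau)}\Pr(\pi)\,r(\pi_\downarrow)+\Bigl(1-\sum_{\pi\in\Pi(\tau)}\Pr(\pi)\Bigr)\lambda_u ,$$

which is (1). ∎

*Proof of Theorem 1.* The sum in (1) equals $\Pr(\tau)(R(\tau)-\lambda_u)$ if $\tau$ is a trace, and it is empty otherwise. So it is positive exactly when $\tau$ is an unsafe trace. Since $\lambda_u\ge0$, Lemma 1 gives, for every $\sigma\in\Sigma_c$,

$$\Pr\nolimits_\sigma(\lozenge T)>\lambda_u\qquad\text{iff}\qquad\tau_\sigma\in\mathsf{mA}^{=h}.\tag{2}$$

As $\Sigma_c$ is finite, "$>\lambda_u$" in (2) may be replaced by "$\ge\lambda$" for any $\lambda\in(\lambda_u,1]$ close enough to $\lambda_u$. This proves the equivalence and (b). Item (a) is immediate from Definition 6.

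For (c), let $D$ be the product of the denominators of $\lambda_u$ and of all $P(s,s')$ and $r(s)$. Each summand in (1) is a product of $h$ integer multiples of $1/D$. A positive sum is therefore at least $D^{-h}$, and we can take

$$\lambda:=\lambda_u+D^{-h}.$$

This number is at most 1, because $\lambda_u\le1-1/D$, and it has polynomially many bits. The table defining $\mathcal N$ can also be written out in polynomial time. ∎

The margin $D^{-h}$ is not specific to our construction. It reconciles the strict inequality in Definition 3 with the non-strict one in the theorem. The proof sketch in [8] takes $\lambda$ to be the rescaled $\lambda_u$ itself, which also admits traces of risk exactly $\lambda_u$, so a margin is needed there too.

**Remark 1 (Countable HMMs).** The definitions in [8] permit a countable set $S$. The equivalence and (b) hold in that case as well. For bounded $r$, the proof is unchanged, with $\sup$ in place of $\max$. For unbounded $r$, first replace $r$ by $\min(r,K)$, which creates no new unsafe trace. By monotone convergence, each of the finitely many unsafe traces of length $h$ stays unsafe once $K$ is large enough.

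**Remark 2 (Exact risks).** In the MDP of [8], the value of a policy is the rescaled risk of its trace. The theorem does not need this, but one changed transition recovers it: let $\mathsf{coin}$ lead to $\langle1,\iota\rangle$. If $\tau=\tau_\sigma$ is a trace outside $\mathcal L(\mathcal A)$, the value $v$ of $\sigma$ then satisfies $v=\Pr(\tau)R(\tau)+(1-\Pr(\tau))v$, so $v=R(\tau)$. Under every other color-consistent policy, $\mathsf{win}$ is unreachable. This variant is cyclic but has the same number of states.

### 3.3 Adapting to Shorter Traces and False Alarms

The next two statements give [8, Thms. 2 and 3]. Their proofs are in App. A.

*Shorter traces.* It suffices to let the policy skip a position.

**Theorem 2.** *Theorem 1 holds with $\mathsf{mA}^{\le h}$ in place of $\mathsf{mA}^{=h}$ and with "surjection" in place of "bijection" in (b).*

*False alarms.* Reflecting the risks and complementing the monitor turns false alarms into missed alarms.

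**Theorem 3.** *Theorem 2 holds with $\lambda_s$ in place of $\lambda_u$ and $\mathsf{fA}^{\le h}$ in place of $\mathsf{mA}^{\le h}$.*

## 4 Computational Complexity

The complexity result [8, Thm. 4] also has a short proof, which is independent of Sec. 3.

**Theorem 4.** *For rational inputs and a unary horizon, deciding whether a monitor is correct is coNP-complete.*

For hardness, we turn a CNF formula into an HMM that secretly picks one of several branches. One branch ends in risk 1 and emits a uniformly random assignment. Each other branch has risk 0 and emits a random assignment that falsifies one particular clause. An assignment therefore identifies the risky branch with certainty exactly when it satisfies the formula. Unlike the gadgets in [8], the branches need not track whether a clause has already been satisfied. App. B has the full proof.

## 5 Related Work

*Monitor verification.* The problem and the original versions of Theorems 1–4 are due to van der Maas and Junges [8], who build on the trace risk of [6]. Theirs is the only earlier proof of Theorem 1 that we know. We keep three of its ideas: observations serve as actions (for which they credit [2]), time steps serve as colors, and a rescaled risk serves as a transition probability. We do without the product, the intermediate decision problem, the auxiliary observations and the analysis of infinite paths. For shorter traces, we also avoid their bisimulation quotient.

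*Conditional probabilities.* The restart technique used in [8] and in Remark 2 is due to Baier et al. [3]. The closest later work is by Češka et al. [4], who avoid restarts and also treat colored MDPs. They compare $\Pr(\lozenge G\mid\lozenge E)$ with a threshold $\theta$ through the sign of $\Pr(\lozenge G\cap\lozenge E)-\theta\Pr(\lozenge E)$ [4, Thm. 1]. The sum in (1) is this same linearization.

Their method addresses the conditioning step. The monitor, horizon and risk must already be encoded in its input, and its output is an expected-reward query with rewards of both signs. Substituting it into [8] thus keeps the product and the unrolled HMM, and calls for a further translation back to reachability. Definition 6 produces the reachability query in one step.

*Automata theory.* Neither of our two ideas is new in itself. Yakaryılmaz and Say [12, Thm. 4] remove postselection from a probabilistic automaton by letting the discarded runs toss a fair coin. Our state $\mathsf{coin}$ is the biased version. Reading the input twice is the standard way to intersect two-way automata at additive cost [7]; see [5] for weighted automata that reread their input. Our observation is that a color-consistent policy is such a rereadable input, so that the two ideas together prove Theorem 1 directly. In Sec. 4, the union of the falsifying assignments of all clauses comes from the classical hardness proof for inequivalence of regular expressions without star [11]. Choosing a clause at random appears in [8, 9].

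## 6 Conclusion and Future Work

The reduction from missed alarms to color-consistent policy synthesis follows from a single construction and the identity (1). The resulting MDP is acyclic apart from its sinks, and its size is additive in the HMM and the monitor.

We have not run experiments and make no claim about solver performance. Abstractions that ignore the colors may be coarser on two passes than on a product, and the margin in (1) is small for rare traces. An empirical comparison with [4, 8] is a natural next step.

## A Proofs for Sec. 3.3

*Proof of Theorem 2.* In every state $\langle i,x\rangle$ with $i<h$, enable one more action $\mathsf{skip}$, which leads to $\langle i+1,x\rangle$. Let $\tau_\sigma$ be $\mathrm{obs}(\iota)$ followed by the actions of $\sigma$ for the colors $1,\dots,h-1$, with every $\mathsf{skip}$ deleted. Then $\tau_\sigma$ ranges over all words of length at most $h$ that begin with $\mathrm{obs}(\iota)$.

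A $\mathsf{skip}$ changes only the index $i$. So the first pass still ends in $\langle h,\delta^*(q_0,\tau_\sigma)\rangle$. Deleting the skipped steps maps the runs that complete the second pass bijectively to $\Pi(\tau_\sigma)$ and preserves their probabilities. Hence Lemma 1 still holds, and (2) holds with $\mathsf{mA}^{\le h}$. Each summand in (1) now has at most $h$ factors, so $\lambda$ can be chosen as before. No states or cycles were added. ∎

*Proof of Theorem 3.* Let $K:=\lambda_s+\max_s r(s)$. Consider the instance with risks $K-r(s)\ge0$, unsafe threshold $K-\lambda_s\ge0$, and accepting states $Q\setminus F$. In it, a trace $\tau$ has risk $K-R(\tau)$. It is therefore a missed alarm of the new instance exactly when $R(\tau)<\lambda_s$ and $\tau\in\mathcal L(\mathcal A)$, that is, when it is a false alarm of the original instance. Apply Theorem 2. ∎

## B Proof of Theorem 4

*Membership.* A missed or false alarm $\tau=z_1\cdots z_k$ with $k\le h$ certifies that the monitor is incorrect. To check it, run $\mathcal A$ on $\tau$ and evaluate the forward recurrence [10]

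$$f_1(s)=[s=\iota]\,[\mathrm{obs}(s)=z_1],\qquad f_{i+1}(s')=[\mathrm{obs}(s')=z_{i+1}]\sum_sf_i(s)\,P(s,s'),$$

where $[\cdot]$ is the indicator. Then $\Pr(\tau)=\sum_sf_k(s)$. If this is positive, $R(\tau)=\sum_sf_k(s)r(s)/\Pr(\tau)$. With $D$ the product of the denominators in $P$, every $f_i(s)$ is a multiple of $D^{-h}$ in $[0,1]$. The check thus takes polynomial time.

*Hardness.* Let $\varphi=c_1\wedge\dots\wedge c_m$ be a CNF formula over $x_1,\dots,x_n$, with $n\ge1$. We may assume that no clause contains both a variable and its negation. Let $c_0$ be the empty clause, which every assignment falsifies. For $0\le j\le m$ and $1\le i\le n$, let $\mu_{j,i}$ be the uniform distribution on those $b\in\{0,1\}$ for which setting $x_i=b$ makes no literal of $c_j$ true.

The HMM has an initial state $\iota$ with observation $\#$, and states $\langle j,i,b\rangle$ with observation $b$. Its transitions are

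$$P(\iota,\langle j,1,b\rangle)=\frac{\mu_{j,1}(b)}{m+1},\qquad P(\langle j,i,b\rangle,\langle j,i+1,b'\rangle)=\mu_{j,i+1}(b')\quad(i<n),$$

and the states with $i=n$ are sinks. The two states $\langle0,n,b\rangle$ have risk 1, and all others have risk 0. Put $h=n+1$ and $\lambda_s=\lambda_u=1/2$.

Traces shorter than $h$ have risk 0. Let $|c_j|$ be the number of variables in $c_j$. Branch $j$ emits $\alpha\in\{0,1\}^n$ with probability $2^{|c_j|-n}$ if $\alpha$ falsifies $c_j$, and with probability 0 otherwise. In particular, every $\#\alpha$ is a trace, and

$$R(\#\alpha)=\Bigl(1+\sum_{j\ge1:\ \alpha\text{ falsifies }c_j}2^{|c_j|}\Bigr)^{-1}.$$

This is 1 if $\alpha$ satisfies $\varphi$, and at most $1/2$ otherwise. The one-state monitor with empty language has no false alarms, so it is correct exactly when $\varphi$ is unsatisfiable. The construction takes polynomial time, and all its numerators and denominators are at most $2(m+1)$. ∎
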